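# AN ELEMENTARY PROOF OF THE FORMULA FOR THE θ-SUBDIFFERENTIAL OF THE MEAN VALUE FUNCTIONAL ON ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $f(x,\omega)$ be convex in $x\in\mathbb R^n$ and, for every $x$, integrable in $\omega$ over a probability space. The central theorem of Hiriart-Urruty's paper on the mean value functional $Ef$ ([6] Theorem II.4.2) expresses the θ-subdifferential of $Ef$ through those of the functions $f(.,\omega)$. Its proof rests on Valadier's theorem on the continuous infimal convolution, and other proofs use duality in a space of random vectors. We prove the theorem, under the original assumptions, by a short induction on $n$. From integration theory we use only monotone convergence. No separation or Hahn–Banach theorem, Radon–Nikodym derivative, weak compactness, measurable selection theorem or conjugate function is needed. The formula for the conjugate of $Ef$, and the form of Valadier's theorem used in [6], follow as consequences.

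## I - Notations and preliminaries

Throughout, $(\Omega,\mathcal A,P)$ is a probability space, not necessarily complete, and $V$ is a finite-dimensional Euclidean space. We use two elementary facts about a convex function $\varphi:V\to\mathbb R$: it is continuous, and the quotient $(\varphi(ty)-\varphi(0))/t$ is nondecreasing in $t>0$ ([9] Corollary 10.1.1 and Theorem 23.1).

**I.1. Definitions :** If $\varphi$ is finite at $x\in\mathbb R^n$ and $\theta\ge0$, we put
$$\partial_\theta\varphi(x)=\{x^*\ :\ \varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle-\theta\ \text{ for all } y\}.$$
For a family of sets $C(\omega)\subset\mathbb R^n$, we put
$$E\{C(\omega)\}=\{E(X)\ :\ X\text{ integrable},\ X(\omega)\in C(\omega)\text{ a.s.}\}.$$

**I.2. Definition :** $\mathcal C(V)$ is the set of functions $f:V\times\Omega\to\mathbb R$ such that $f(.,\omega)$ is convex for every $\omega$ and $f(y,.)$ is integrable for every $y$. We write $f(y)$ for the random variable $f(y,.)$, and $Ef(y)$ for its expectation. The function $Ef$ is finite and convex, hence continuous.

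We call $A\in\mathcal C(V)$ *affine* if every $A(.,\omega)$ is affine. Then $A(y)=A(0)+\langle X,y\rangle$. The *slope* $X$ is integrable, since its coordinates in an orthonormal basis $(e_i)$ are $A(e_i)-A(0)$.

The inequality $g\le f$ between two such functions means that, outside one null set, $g(y,\omega)\le f(y,\omega)$ for all $y$. A function defined and finite only outside a null set of $\mathcal A$ is given the value $0$ on that set.

**I.3. Lemma :** *Let $f_1\ge f_2\ge\dots$ belong to $\mathcal C(V)$, with $Ef_k\ge0$ for all $k$. Then $g=\lim f_k$ belongs to $\mathcal C(V)$, and $Eg=\lim Ef_k\ge0$.*

**Proof :** By monotone convergence, each $g(y)$ is integrable, with expectation $\lim Ef_k(y)$. In particular $g(0)$ is finite outside a null set. There, convexity gives, for all $y$ and $k$,
$$f_k(y)\ge2f_k(0)-f_k(-y)\ge2g(0)-f_1(-y).$$
So $g(.,\omega)$ is finite on all of $V$, and it is convex as a limit of convex functions. ∎

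## II - Affine minorants of the mean value functional Ef

A θ-subgradient is the slope of an affine minorant. We therefore work with the minorants themselves, which lets us treat the slope and the error θ together.

**II.1. Theorem :** *Let $f\in\mathcal C(V)$, and let $\ell$ be an affine function on $V$ with $\ell\le Ef$. Then there is an affine $A\in\mathcal C(V)$ such that $A\le f$ and $EA=\ell$.*

**Proof :** Subtracting $\ell$ from $f$, we may take $\ell=0$, so that $Ef\ge0$. We use induction on $\dim V$. If $V=\{0\}$, take $A=f-Ef$. Now let $\dim V\ge1$.

**a) Suppose that $Ef$ is bounded on a half-line $\{tu: t\ge0\}$, where $\|u\|=1$.**

The random variables $(f(ku)-f(0))/k$ increase with $k$, and their expectations tend to $0$. Their limit $s$ is therefore integrable, and $E(s)=0$. For $y\in V$ and $0\le t\le k$,
$$f\big((1-\tfrac tk)y+tu\big)\le(1-\tfrac tk)f(y)+\tfrac tk f(ku).$$
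Letting $k\to\infty$ gives $f(y+tu)\le f(y)+ts$. Hence, for each $z\in u^\perp$, the function $t\mapsto f(z+tu)-ts$ is nonincreasing on $\mathbb R$. Its expectation is $Ef(z+tu)\ge0$. By Lemma I.3,
$$g(z)=\lim_{k\to\infty}\,[f(z+ku)-ks]$$
defines $g\in\mathcal C(u^\perp)$ with $Eg\ge0$. The induction hypothesis gives an affine $B\le g$ with $EB=0$. For $z\in u^\perp$ and $t\in\mathbb R$, put
$$A(z+tu)=B(z)+ts.$$
Then $EA=0$ and $A(z+tu)\le g(z)+ts\le f(z+tu)$.

**b) Suppose that there is no such half-line.** We obtain $A$ by applying a) twice.

The closed convex set $S=\{y:Ef(y)\le Ef(0)\}$ is bounded. Otherwise there would be $y_k\in S$ with $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to u$, and $S$ would contain $tu=\lim ty_k/\|y_k\|$ for all $t\ge0$. So $Ef$ attains its minimum $m\ge0$. After a translation, it does so at $0$.

The functions $h_k(y)=f(0)+k\,[f(y/k)-f(0)]$ decrease from $h_1=f$, and $Eh_k\ge m$. By Lemma I.3, their limit $h\le f$ belongs to $\mathcal C(V)$, and
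$$Eh=m+p,\qquad\text{where}\quad p(y)=\lim_{t\downarrow0}\frac{Ef(ty)-m}{t}.$$
The function $p$ is nonnegative, continuous and positively homogeneous. Fix a unit vector $e$ and consider
$$I=\{c\in\mathbb R\ :\ c\langle e,y\rangle\le p(y)\ \text{ for all }y\}.$$
This is a closed interval, and $0\in I\subset[-p(-e),p(e)]$. Write $I=[a,b]$.

Let $c\in\{a,b\}$, and let $\delta\ge0$ be the minimum of $p-c\langle e,.\rangle$ on the unit sphere, attained at $u$. By homogeneity, $c-\delta$ and $c+\delta$ both lie in $I$, so $\delta=0$. Thus the expectation of $h-c\langle e,.\rangle$ is nonnegative on $V$ and equal to $m$ on $\{tu:t\ge0\}$. Applying a) to this function and adding back $c\langle e,.\rangle$, we get an affine $A_c$ with
$$A_c\le h\le f,\qquad EA_c=c\langle e,.\rangle .$$
Choose $\lambda\in[0,1]$ with $\lambda a+(1-\lambda)b=0$, and take $A=\lambda A_a+(1-\lambda)A_b$. ∎

**II.2. Remarks**

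a) The statement of Theorem II.1 is not new. It is a reformulation of Theorem III.1 below, and for sublinear $f(.,\omega)$ it amounts to the finite-dimensional case of Strassen's theorem ([11] Theorem 1). Our contribution is the proof.

b) Several of its ideas have precedents.

- Iterating directional derivatives until a linear function is reached is how Borwein and Lewis construct subgradients ([2] Section 3.1). It is also the basis of Nesterov's lexicographic differentiation, which he applies to parametric integrals among other things ([7]).
- The dual idea, descending through the faces of the integral of a multivalued mapping, underlies Olech's lexicographic method ([8]).
- Clerico ([3]) constructs measurable affine bounds by a different induction on the dimension, without prescribing their expectation.

In the proof above, the expectation is kept under control because only monotone limits and deterministic convex combinations are taken. The limit at infinity in a) also handles the case where $Ef-\ell$ has no minimum, which can occur when $\theta>0$.

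## III - The θ-subdifferential of Ef

**III.1. Theorem** ([6] Theorem II.4.2) **:** *Let $f:\mathbb R^n\times\Omega\to\mathbb R\cup\{+\infty\}$ be convex in its first variable. Suppose that, for every $x$, $f(x,.)$ is measurable and*
$$(H)\qquad\int_\Omega|f(x,\omega)|\,dP(\omega)<+\infty .$$
*Then, for every $x\in\mathbb R^n$ and every $\theta\ge0$,*
$$\partial_\theta Ef(x)=\bigcup_{\substack{\Theta\in\mathcal L^1,\ \Theta\ge0\\ E(\Theta)=\theta}}E\{\partial_{\Theta(\omega)}f(x,\omega)\}.$$

**Proof :** We begin with the same reduction as in [6]. By (H), outside one null set, $f(.,\omega)$ is finite on $\mathbb Z^n$, and hence on its convex hull $\mathbb R^n$. We may therefore suppose that $f\in\mathcal C(\mathbb R^n)$.

Let $\Theta$ be as in the union, and let $X$ be integrable with $X(\omega)\in\partial_{\Theta(\omega)}f(x,\omega)$ a.s. Taking expectations in
$$f(y)\ge f(x)+\langle X,y-x\rangle-\Theta\qquad(y\in\mathbb R^n)\tag{1}$$
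gives $E(X)\in\partial_\theta Ef(x)$.

Conversely, let $x^*\in\partial_\theta Ef(x)$. Then $\ell(y)=Ef(x)+\langle x^*,y-x\rangle-\theta$ is an affine minorant of $Ef$. Take $A$ from Theorem II.1, let $X$ be its slope, and put $\Theta=f(x)-A(x)$. The inequality $A\le f$ is exactly (1). It also shows that $\Theta\ge0$ outside a null set, on which we set $\Theta=0$. The equality $EA=\ell$ gives $E(X)=x^*$ and $E(\Theta)=\theta$. ∎

**III.2. Remarks**

a) For $\theta=0$ we have $\Theta=0$ a.s., and we recover the classical formula $\partial Ef(x)=E\{\partial f(x,\omega)\}$ (see [1]).

b) The difficulty of the theorem is to produce an integrable $X$ whose expectation is exactly $x^*$. In [6], $X$ is supplied by Valadier's theorem ([12] Theorem 7), applied to the conjugate integrand. This requires the theory of normal integrands as well as the proof of that theorem.

The most direct earlier route that we know is the functional-analytic one, which goes back to Strassen ([11]) and Rockafellar ([10]). Recent versions are [4], for $\theta\ge0$, and [5], for $\theta=0$. Written out, it has four steps:

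1. extend $x^*$ from the constants to a space of random vectors, by the Hahn–Banach theorem;
2. show that the extension has no singular part;
3. represent it by a density $X$, by the Radon–Nikodym theorem;
4. pass from an inequality between integrals to the pointwise inequality (1).

None of these steps occurs here. The construction stays in $\mathbb R^n$, the inequality $A\le f$ is pointwise at each stage, and $X$ is measurable because it is built from limits of sequences of difference quotients. On the other hand, [4], [5] and [11] also treat infinite-dimensional spaces, to which our induction does not apply.

c) In [6], the notation $E\{C(\omega)\}$ is reserved for measurable multivalued mappings. We did not need the measurability of $C(\omega)=\partial_{\Theta(\omega)}f(x,\omega)$, but it is easily checked. Enumerate $\mathbb Q^n$ as $(y_j)$, and let $K$ be a compact set with a countable dense subset $D$. By compactness and continuity, $C(\omega)$ meets $K$ if and only if, for every $N\geq 1$, some $v\in D$ satisfies
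$$f(y_j,\omega)\ge f(x,\omega)+\langle v,y_j-x\rangle-\Theta(\omega)-1/N\qquad(j\le N).$$
This condition defines a set of $\mathcal A$. The same then holds for closed $K$, by taking countable unions.

## IV - Applications

The two results from which Theorem III.1 is deduced in [6] can now be derived from Theorem II.1. We write $\varphi^*(x^*)=\sup_y\{\langle x^*,y\rangle-\varphi(y)\}$, and $\Gamma_0(\mathbb R^n)$ for the set of proper lower semicontinuous convex functions.

### 1 - Conjugate of Ef

**1.1. Theorem** ([6] Theorem II.3.1, with attainment) **:** *Under the assumptions of Theorem III.1, for every $x^*\in\mathbb R^n$,*
$$(Ef)^*(x^*)=\min\Big\{\int_\Omega f^*(X(\omega),\omega)\,dP(\omega)\ :\ X\text{ integrable},\ E(X)=x^*\Big\}.$$

**Proof :** As before, we may suppose that $f\in\mathcal C(\mathbb R^n)$. Let $X$ be integrable with $E(X)=x^*$. The function
$$f^*(X)=\sup_{y\in\mathbb Q^n}\{\langle X,y\rangle-f(y)\}$$
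is measurable and bounded below by $-f(0)$. Its integral is at least $\langle x^*,y\rangle-Ef(y)$ for every $y$, hence at least $r=(Ef)^*(x^*)$.

If $r=+\infty$, the constant $X=x^*$ gives equality. Otherwise, apply Theorem II.1 to $\ell=\langle x^*,.\rangle-r$. We get $A=\langle X,.\rangle-R\le f$ with $E(X)=x^*$ and $E(R)=r$. Then $f^*(X)\le R$ a.s., so this $X$ gives equality. ∎

### 2 - Exactness of the continuous infimal convolution

**2.1. Corollary** ([12] Theorem 7, in the form quoted in [6]) **:** *Let $\varphi(.,\omega)\in\Gamma_0(\mathbb R^n)$ for every $\omega$, and suppose that $\varphi^*(y,.)$ is integrable for every $y$. Put*
$$F(x)=\inf\Big\{\int_\Omega\varphi(X(\omega),\omega)\,dP(\omega)\ :\ X\text{ integrable},\ E(X)=x\Big\}.$$
*Then the infimum is attained for every $x$, $F\in\Gamma_0(\mathbb R^n)$, and $F^*=E(\varphi^*)$.*

**Proof :** Conjugation is an involution of $\Gamma_0(\mathbb R^n)$ ([9] Theorem 12.2). Theorem 1.1, applied to $f=\varphi^*$, therefore shows that the infimum is attained and that $F=(Ef)^*$. Since $Ef$ is finite and convex, it belongs to $\Gamma_0(\mathbb R^n)$. Hence $F\in\Gamma_0(\mathbb R^n)$ and $F^*=Ef$. ∎
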